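# Identifying Parametric Causal Graphs via a Two-Variable Scaling Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao (2026) proves that a linear causal model whose edge weights depend on observed parameters is identifiable when at most one noise term is Gaussian. That proof invokes the identifiability of independent component analysis (ICA) and then removes the permutation and scaling that ICA leaves undetermined. We give a short, self-contained proof of the full theorem that needs neither stage. If two models for the same data differ, the last equation in which they differ yields a noise term of one model that is partly correlated with two noise terms of the other. Computing one ratio of expectations in two ways shows that these two terms are Gaussian. The argument uses only one-variable calculus and textbook probability.

## 1 Introduction

The strength of a causal effect in an industrial process often depends on measured operating conditions. Cao (2026) models this by a linear structural equation model (SEM) on a fixed directed acyclic graph (DAG). Its edge weights are functions of a parameter vector and are represented by polynomial chaos expansions (PCE). The main theorem of that paper, its Theorem 1, says that the observational distribution determines the graph and these functions. At a fixed parameter value the model is a Linear Non-Gaussian Acyclic Model (LiNGAM), and the difficulty lies in identifying that model.

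Existing proofs of this step follow three main directions. The classical one (Shimizu et al., 2006) uses ICA identifiability (Comon, 1994), which rests on the Darmois–Skitovich theorem (Darmois, 1953; Skitovich, 1954). Cao takes this route. Forré (2026) gives a complete account of it without moment assumptions, using finite differences and Marcinkiewicz's theorem. DirectLiNGAM (Shimizu et al., 2011) bypasses ICA but still invokes Darmois–Skitovich.

The second direction, the simplest known to us, proves ICA identifiability from the fact that independence makes the Hessian of a log-density or log-characteristic function diagonal (Theis, 2004; Buchholz et al., 2022, Appendix D; Hyvärinen et al., 2023, Section 3.2). It determines the mixing matrix up to permutation and scale, so a further argument is needed to obtain the causal coefficients. The third direction shows that mixing strictly decreases a measure of non-Gaussianity. Laplante et al. (2026) do this for the Wasserstein distance, using optimal transport.

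The present proof works instead with one noise term from each of two competing models. Its contributions are these:

1. **A Direct Reduction to Two Variables:** We use acyclicity at the start, by examining the last equation in which the models differ. No permutation or scaling ambiguity arises, and the permitted Gaussian noise needs no separate case.

2. **A One-Variable Equation:** The analytic part reduces to $m(\rho^2t)=\rho^2m(t)$ with $0<|\rho|<1$, which is solved by iterating toward the origin.

3. **The Theorem at Full Strength:** We need no densities, no genericity and no nonzero cumulant of prescribed order.

Several ingredients are due to others. Conditioning on the parameter and projecting onto the PCE basis follow Cao (2026). The statement of our two-variable lemma is a familiar special case of Darmois–Skitovich (see Peters et al., 2014, Proposition 13). Turning a linear regression into an equation for logarithmic derivatives is classical (Rao, 1947; Laha, 1956). Characterizing the Gaussian by repeated rescaling goes back to Pólya (1923), and the iteration used here appears for characteristic functions in Key (n.d., Lemma 2.1). Peters et al. (2014) also reduce multivariate identifiability to a bivariate question, by conditioning on observed variables. What we add is the reduction to a pair of noise terms, which lets these elementary devices prove the whole theorem.

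Section 2 sets up the model and the one tool we need. Section 3 states the results, Section 4 compares proofs, and Section 5 concludes. The proof is in Appendix A.1.

## 2 Methodology

### 2.1 Problem Formulation

Let $\boldsymbol\xi\in\mathbb R^d$ be an observed random parameter with law $\mu_\xi$. Let $\mathcal G$ be a DAG on $\{1,\dots,n\}$ with parent sets $\mathbf{PA}_i$. The observed variables satisfy

$$X_i=\sum_{j\in\mathbf{PA}_i}b_{ij}(\boldsymbol\xi)X_j+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Setting $b_{ij}=0$ for $j\notin\mathbf{PA}_i$, this reads $(\mathbf I-\mathbf B(\boldsymbol\xi))\mathbf X=\boldsymbol\epsilon$.

We call a matrix $\mathbf B$ *acyclic* if some relabeling of the vertices makes it strictly lower triangular. In that case $\mathbf I-\mathbf B$ is invertible and has unit diagonal.

### 2.2 Polynomial Chaos Representation

Fix an orthogonal polynomial basis $\{\Psi_\alpha\}$ for $\mu_\xi$. The PCE coefficients of $b_{ij}\in L^2(\mu_\xi)$ are

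$$\theta_{ij,\alpha}=\frac{\mathbb E[b_{ij}(\boldsymbol\xi)\Psi_\alpha(\boldsymbol\xi)]}{\mathbb E[\Psi_\alpha(\boldsymbol\xi)^2]}. \tag{2}$$

### 2.3 The Tilted Mean

A centered sub-Gaussian variable $Y$ has a finite, positive and smooth moment generating function on $\mathbb R$. Its *tilted mean* is

$$m_Y(t):=\frac{\mathbb E[Ye^{tY}]}{\mathbb E[e^{tY}]}=\frac{d}{dt}\log\mathbb E[e^{tY}].$$

Thus $m_Y(0)=0$ and $m_Y'(0)=\operatorname{Var}Y$. If $m_Y(t)=t$ for all $t$, then $\mathbb E[e^{tY}]=e^{t^2/2}$. In that case $Y$ is standard Gaussian, because a moment generating function that is finite near zero determines the law (Curtiss, 1942).

## 3 Theoretical Analysis

### 3.1 Assumptions and Preliminaries

These are the hypotheses of Cao's theorem, except that we drop a condition on PCE truncation error that is never used.

**Assumption 1** (Data-generating process). *Equation (1) holds with $b_{ij}\in L^2(\mu_\xi)$. The parameter $\boldsymbol\xi$ has moments of all orders and is independent of $\boldsymbol\epsilon$.*

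**Assumption 2** (Noise). *The coordinates of $\boldsymbol\epsilon$ are independent, centered and sub-Gaussian, and no two of them are Gaussian.*

**Assumption 3** (Faithfulness and stability). *At almost every parameter value, each conditional independence of $P(\mathbf X\mid\boldsymbol\xi)$ corresponds to a d-separation in $\mathcal G$. Also $\mathbb E\|\mathbf B(\boldsymbol\xi)\|_{\rm op}<1$.*

As usual in ICA and LiNGAM, noise terms are understood to have positive variance. Since Cao leaves this convention implicit, Appendix A.3 checks that the theorem also holds without it.

### 3.2 Identifiability of Parametric Causal Structures

**Theorem 1** (Identifiability; Cao, 2026). *Suppose two models satisfy Assumptions 1–3 and give the same law to $(\mathbf X,\boldsymbol\xi)$. Then they have the same DAG, the same functions $b_{ij}\in L^2(\mu_\xi)$, and the same PCE coefficients.*

No permutation or scaling indeterminacy remains in this conclusion. The proof goes through two statements, both proved in Appendix A.1.

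**Lemma 1** (Partly correlated noise terms). *Let $\mathbf u$ and $\mathbf v$ be random vectors, each a linear function of the other. Suppose each has independent, centered, sub-Gaussian coordinates of positive variance. If a coordinate $U$ of $\mathbf u$ and a coordinate $V$ of $\mathbf v$ have correlation $\rho$ with $0<|\rho|<1$, then $U$ is Gaussian.*

**Proposition 1** (Fixed parameter). *Let $\mathbf B\ne\tilde{\mathbf B}$ be acyclic matrices, possibly for different vertex orders, and let $\mathbf X$ be a random vector. Suppose each of*

$$\boldsymbol\epsilon=(\mathbf I-\mathbf B)\mathbf X,\qquad \tilde{\boldsymbol\epsilon}=(\mathbf I-\tilde{\mathbf B})\mathbf X$$

*has independent, centered, sub-Gaussian coordinates of positive variance. Then at least two coordinates of $\boldsymbol\epsilon$ are Gaussian.*

**Remark (two Gaussian terms).** The number two is sharp. A pair of jointly Gaussian standard variables with correlation $1/2$ satisfies (1) in either direction, with edge weight $1/2$.

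**Remark (role of the assumptions).** With positive noise variances, stability is not used, and faithfulness serves only to ensure that edges have nonzero weight functions. Sub-Gaussianity can be weakened to finite variance (Appendix A.2).

## 4 Comparison with Existing Proofs

Table 1 lists what each route requires at a fixed parameter value, once the results it cites are unfolded.

Table 1: Ingredients of three proofs

| | Classical route | Hessian route | This paper |
|---|---|---|---|
| Intermediate result | ICA identifiability | ICA identifiability | Lemma on two variables |
| Function studied | Log-characteristic functions | Log-density or log-transform in $n$ variables | Tilted mean in one variable |
| Equation | Iterated differences vanish | Mixed second derivatives vanish | $m(\rho^2t)=\rho^2m(t)$ |
| Solved by | Fréchet's equation and Marcinkiewicz's theorem | Separation of variables or uniqueness of eigenvectors | One limit |
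| Permutation and scale | Removed by a further argument | Removed by a further argument | Never arise |

The Hessian route can also exploit sub-Gaussianity to avoid densities and complex logarithms, so we do not count that as a saving. Even then, it must derive and solve a system of second-order identities, accommodate the possible Gaussian coordinate, and eliminate the permutation and scale. Steps 1 and 2 of Appendix A.1 replace all of this.

The classical route remains more general in one respect: it covers noise of infinite variance, which lies outside Theorem 1.

## 5 Conclusion

Identifiability of parametric linear causal graphs follows from two observations. Distinct acyclic models for the same law have partly correlated noise terms, and such noise terms are Gaussian. Each takes a few lines to prove. Cao's separate results on sample complexity and optimization are not treated here.

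# A Appendix

Appendix A.1 contains the whole proof. Appendices A.2 and A.3 are supplements on which it does not depend.

## A.1 Proof of Identifiability (Theorem 1)

**Step 1: One ratio computed in two ways (Lemma 1).** Rescale so that $U$ and $V$ have variance one. When $V$ is expanded in the independent coordinates of $\mathbf u$, the coefficient of $U$ is $\mathbb E[UV]=\rho$. Hence $V=\rho U+S$, with $S$ centered and independent of $U$. Likewise $U=\rho V+R$, with $R$ centered and independent of $V$. Therefore

$$\rho\,m_U(t)=\frac{\mathbb E[Ve^{tU}]}{\mathbb E[e^{tU}]}=m_V(\rho t). \tag{3}$$

For the left equality, substitute $V=\rho U+S$ and use $\mathbb E[Se^{tU}]=0$. For the right equality, substitute $U=\rho V+R$ and cancel the factor $\mathbb E[e^{tR}]$.

By symmetry $\rho\,m_V(t)=m_U(\rho t)$, so $m_U(\rho^2t)=\rho^2m_U(t)$. Iterating gives, for $t\ne0$,

$$\frac{m_U(t)}{t}=\frac{m_U(\rho^{2N}t)}{\rho^{2N}t}\xrightarrow[N\to\infty]{}m_U'(0)=1. \tag{4}$$

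Thus $m_U(t)=t$ for all $t$, and $U$ is Gaussian.

**Step 2: The last equation that differs (Proposition 1).** Label the vertices so that $\mathbf B$ is strictly lower triangular. Let $\mathbf w_j$ and $\tilde{\mathbf w}_j$ be the rows of $\mathbf I-\mathbf B$ and $\mathbf I-\tilde{\mathbf B}$. Let $k$ be the largest index with $\tilde{\mathbf w}_k\neq\mathbf w_k$. The rows $\mathbf w_j$ form a basis, so we can write

$$\tilde{\mathbf w}_k=\sum_j a_j\mathbf w_j,\qquad\text{and hence}\qquad\tilde\epsilon_k=\sum_j a_j\epsilon_j.$$

For $j>k$, the variable $\epsilon_j=\tilde\epsilon_j$ is uncorrelated with $\tilde\epsilon_k$, so $a_j=0$. The rows $\mathbf w_j$ with $j<k$ vanish in position $k$, so comparing that position gives $a_k=1$. Since $\tilde{\mathbf w}_k\ne\mathbf w_k$, there is also some $l<k$ with $a_l\neq0$.

Thus $\tilde\epsilon_k$ is correlated with both $\epsilon_k$ and $\epsilon_l$ and is proportional to neither. The vectors $\boldsymbol\epsilon$ and $\tilde{\boldsymbol\epsilon}$ are linear functions of each other, so Lemma 1 shows that $\epsilon_k$ and $\epsilon_l$ are both Gaussian.

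**Step 3: Recovering the coefficient functions.** Take two models as in Theorem 1, and mark the second with tildes. In each model the noise is independent of the parameter. By uniqueness of conditional distributions, for $\mu_\xi$-almost every $\xi$ the vectors

$$(\mathbf I-\mathbf B(\xi))^{-1}\boldsymbol\epsilon\qquad\text{and}\qquad(\mathbf I-\tilde{\mathbf B}(\xi))^{-1}\tilde{\boldsymbol\epsilon}$$

both have law $P(\mathbf X\mid\boldsymbol\xi=\xi)$. Apply Proposition 1 to a vector with this law. No two coordinates of $\boldsymbol\epsilon$ are Gaussian, so $\mathbf B(\xi)=\tilde{\mathbf B}(\xi)$. Hence $b_{ij}=\tilde b_{ij}$ in $L^2(\mu_\xi)$.

**Step 4: Recovering the graph and the PCE coefficients.** If $j\in\mathbf{PA}_i$ and $b_{ij}(\xi)=0$, then at that parameter value $X_i$ is independent of $X_j$ given the other parents of $i$. Adjacent vertices are never d-separated, so faithfulness excludes this for almost every $\xi$. The edges $j\to i$ are therefore exactly the pairs with $b_{ij}\ne0$ in $L^2(\mu_\xi)$, and $\mathcal G=\tilde{\mathcal G}$. The PCE coefficients agree by (2). $\square$

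## A.2 Extension to Noise of Finite Variance

Only Step 1 uses more than second moments. Under finite variance, replace $m_Y$ by $\ell_Y=\varphi_Y'/\varphi_Y$, where $\varphi_Y$ is the characteristic function. Let $J$ be the largest open interval around $0$ on which $\varphi_U$ has no zero.

We have $\varphi_U(t)=\varphi_V(\rho t)\varphi_R(t)$ and $\varphi_V(t)=\varphi_U(\rho t)\varphi_S(t)$. So for $t\in J$, both $\ell_V(\rho t)$ and $\ell_U(\rho^2t)$ are defined. The computation (3), with $e^{\mathrm itU}$ in place of $e^{tU}$, and its symmetric counterpart give $\ell_U(\rho^2t)=\rho^2\ell_U(t)$ on $J$.

Since $\ell_U(0)=0$ and $\ell_U'(0)=-1$, the iteration (4) gives $\ell_U(t)=-t$. Hence $\varphi_U(t)=e^{-t^2/2}$ on $J$. A finite endpoint of $J$ would be a zero of $\varphi_U$, which continuity now rules out. So $J=\mathbb R$ and $U$ is Gaussian. $\square$

## A.3 Extension to Noise of Zero Variance

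Suppose Assumption 2 is read as allowing noise terms that vanish almost surely. Let $Z$ and $\tilde Z$ index these terms in the two models. These sets do not depend on $\xi$.

Every $i\in Z$ is a sink of $\mathcal G$. Indeed, at fixed $\xi$ the variable $X_i$ is a function of its parents. Given them it would be independent of any child, contrary to faithfulness. So the columns of $\mathbf B$ indexed by $Z$ vanish, as do those of $\tilde{\mathbf B}$ indexed by $\tilde Z$.

For almost every $\xi$, the range of $\operatorname{Cov}(\mathbf X\mid\boldsymbol\xi=\xi)$ is

$$L_\xi=\{\mathbf x:\mathbf x_Z=(\mathbf B(\xi)\mathbf x)_Z\}=\{\mathbf x:\mathbf x_{\tilde Z}=(\tilde{\mathbf B}(\xi)\mathbf x)_{\tilde Z}\}.$$

By stability we can choose such a $\xi$ at which $\|\mathbf B\|_{\rm op}+\|\tilde{\mathbf B}\|_{\rm op}<2$. The product of the two norms is then less than one.

Suppose $l\in\tilde Z\setminus Z$. Take the vector $\mathbf x\in L_\xi$ that agrees with the unit vector $\mathbf e_l$ outside $Z$, so that $\mathbf x_Z=(\mathbf B\mathbf e_l)_Z$. Its nonzero coordinates outside $\tilde Z$ all lie in $Z$. Hence

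$$1=x_l=(\tilde{\mathbf B}\mathbf x)_l\le\|\tilde{\mathbf B}\|_{\rm op}\|\mathbf x_Z\|\le\|\tilde{\mathbf B}\|_{\rm op}\|\mathbf B\|_{\rm op}<1,$$

a contradiction. Thus $\tilde Z\subseteq Z$, and by symmetry $Z=\tilde Z$.

For almost every $\xi$, the space $L_\xi$ is now the graph of both $\mathbf B(\xi)_{Z,Z^c}$ and $\tilde{\mathbf B}(\xi)_{Z,Z^c}$, so the rows indexed by $Z$ agree. Deleting the sinks in $Z$ leaves two models with positive noise variances, whose coefficients agree by Step 3. Step 4 applies unchanged. $\square$
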